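\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Rr}{{\mathbb{R}}}
\newcommand{\Zz}{{\mathbb{Z}}}
\newcommand{\Tt}{{\mathbb{T}}}
\newcommand{\Ee}{{\mathbb{E}}}
\newcommand{\Hh}{{\overline{H}}}
\newcommand{\Cg}{{\mathcal{C}}}
\newcommand{\dv}{\operatorname{div}}

\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}

\begin{document}
\title[Integrability of stochastic Mather tori]{Integrability of Stochastic Mather Tori in Two Degrees of Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stochastic Mather measures of a Tonelli Hamiltonian on a torus are supported on smooth Lagrangian graphs, one for each cohomology class. We ask whether these graphs are the invariant tori of an integrable system. On the two-torus, for any noise level $\sigma>0$, we prove that the graphs with a given non-minimal effective energy foliate a hypersurface with action-angle coordinates. For Hamiltonians $\frac12|p|^2+b(x)\cdot p+V(x)$ this hypersurface is, up to translation by a closed form, the unit cotangent bundle of a Finsler metric without conjugate points. For energies that are bounded and stay away from the minimum, we then prove that the solution of the cell problem is Lipschitz in the class along each energy level, uniformly as $\sigma\to0$, and that the diffusivity transverse to the mean drift is $O(1/|\log\sigma|)$. This rate is sharp. Examples show that the foliation and the estimates can fail across energy levels and in dimension three.
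\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Our aim is to find out how the supports of stochastic Mather measures fit together in phase space. These measures were introduced by Gomes \cite{G}. Given $\sigma>0$ and $P\in\Rr^n$, one solves the cell problem
\begin{equation}\label{cell}
-\frac{\sigma^2}{2}\Delta u+H(P+D_xu,x)=\Hh(P)
\end{equation}
on the torus $\Tt^n$. In momentum coordinates, the support of the stochastic Mather measure is the whole graph
$$
\Gamma_P=\{(x,P+D_xu(x,P)):x\in\Tt^n\},
$$
which we call a \emph{stochastic Mather torus} of energy $\Hh(P)$.

When $\sigma=0$, a smooth graph for every $P$ is the mark of an integrable system. When $\sigma>0$, such graphs exist however chaotic the Hamiltonian flow may be. Moreover, \cite{G} proves an averaged non-degeneracy estimate for $P\mapsto P+D_xu$, studies $\det(I+D^2_{xP}u)$, and uses $x+D_Pu$ formally as an angle variable. This suggests a question:
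\begin{quote}
\emph{Are the stochastic Mather tori the invariant tori of a deterministic integrable system?}
\end{quote}
For $n=2$ the answer is yes, on each energy level above the minimum of $\Hh$. In general neither restriction can be removed.

The paper is arranged as follows. Section \ref{tori} gives the assumptions (smoothness, the Tonelli conditions and a growth bound) and some standard identities. Sections \ref{integ}--\ref{asym} concern $n=2$. In section \ref{integ} we show that the tori of one energy $E>\min\Hh$ foliate a hypersurface $\Sigma_E$, and we construct action-angle coordinates on it (theorem \ref{t1}). In section \ref{conv} we take $H=\frac12|p|^2+b\cdot p+V$ and prove that $\Sigma_E$ has strictly convex fibers, so that it defines a Finsler metric without conjugate points (theorem \ref{t2}).

The next two sections give estimates that are uniform as $\sigma\to0$, for $E$ bounded and away from $\min\Hh$. The solution $u$ is Lipschitz in $P$ along the curve $\{\Hh=E\}$ (theorem \ref{t3}). The optimal diffusion has transverse diffusivity at most $C/|\log\sigma|$, and the curvature of $\{\Hh=E\}$ is at most $C/(\sigma^2|\log\sigma|)$ (theorem \ref{t4}). Section \ref{ex} shows that these results are sharp. In section \ref{zero} we let $\sigma\to0$. For any continuous, convex and coercive Hamiltonian on $\Tt^2$, this gives a Lipschitz choice of viscosity solutions along each non-minimal energy level (theorem \ref{t5}).

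The regularity of $\Hh$ for $\sigma>0$ is studied in \cite{ISM} and \cite{TZ}, and the time-periodic problem on the circle in \cite{JKM}. The estimates of \cite{G} on the dependence of $u$ on $P$ are averages against the Mather measure, and the upper estimate involves the second derivative of $\Hh$. Theorem \ref{t3} is pointwise, and theorem \ref{t4} bounds that second derivative along energy levels.

For $\sigma=0$, Arnaud and Zavidovique \cite{AZ1,AZ2} constructed a continuous, vertically ordered family of weak KAM solutions for twist maps. Such a family is locally Lipschitz in the class. Related order properties appear in \cite{BI,CX,Z}. Theorem \ref{t5} is a counterpart of these results that needs neither smoothness nor a Hamiltonian flow. Theorem \ref{t3} is a version with noise of the Morse--Hedlund theorem that minimal geodesics stay in strips \cite{Ba}. The logarithm in theorem \ref{t4} comes from following orbits for a logarithmic time, as in log-H\"older estimates for rotation numbers \cite{GK}.

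That planar elliptic equations have solutions without critical points is a classical principle. The periodic form closest to ours is due to Alessandrini and Nesi \cite{AN1,AN2}, and it fails in dimension three \cite{BMN}. We claim no novelty for lemma \ref{crit}, which is an instance of the Bers--Nirenberg similarity principle. To our knowledge, its use for the tori $\Gamma_P$, the convexity theorem and the estimates uniform in $\sigma$ are new.

\section{Stochastic Mather tori}\label{tori}

In this section we fix the setting. We assume that $H(p,x)$ is smooth, $\Zz^n$ periodic in $x$ and superlinear in $p$, with
$$
D^2_{pp}H>0,\qquad |D_xH|\leq C(1+|H|).
$$
We write $\epsilon=\sigma^2/2$ and $D=D_x$. Integrals without a domain are over $\Tt^n$.

We use the following known facts \cite{G,ISM}. For each $P$ there is exactly one number $\Hh(P)$ for which (\ref{cell}) has a periodic solution, and
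$$
\min_xH(P,x)\leq\Hh(P)\leq\max_xH(P,x).
$$
The solution is smooth, and it is unique once we require $\int u\,dx=0$. By the implicit function theorem, $u$ and $\Hh$ are smooth in $P$. Put
$$
S=P\cdot x+u,\qquad v=-D_pH(DS,x),\qquad A=\epsilon\Delta+v\cdot D.
$$
Thus $A$ is the generator of the optimal diffusion
\begin{equation}\label{sde}
dx=v(x)dt+\sigma dW.
\end{equation}
For any smooth periodic field $\beta$, the periodic solutions of $\epsilon\Delta m=\dv(m\beta)$ are the multiples of one positive probability density. For $\beta=v$ we call this density $\theta$. The stochastic Mather measure is the lift of $\theta dx$ to $\Gamma_P$.

Differentiating (\ref{cell}) in $x$ gives
\begin{equation}\label{dx}
A(DS)=D_xH(DS,x).
\end{equation}
For $\xi\in\Rr^n$, the function $w=\xi\cdot D_PS$ solves $Aw=-\xi\cdot D\Hh$. Integrating this equation and its derivative in $P$ against $\theta$, we get
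\begin{equation}\label{dP}
\int v\theta=-D\Hh,\qquad D^2\Hh(\xi,\xi)=\int D^2_{pp}H(Dw,Dw)\theta .
\end{equation}
In particular $D^2\Hh>0$. The next bounds are also known \cite{G,TZ}.

\begin{lem}\label{std}
If $0<\sigma\leq1$ and $\Hh(P)\leq E_1$, then $|DS|\leq C$ and $\int|D^2S|^2\theta\leq C$, where $C$ depends only on $H$ and $E_1$.
\end{lem}
\begin{proof}
At a maximum of $|DS|$, (\ref{dx}) gives $\epsilon|D^2S|^2+DS\cdot D_xH\leq0$. At that point, therefore,
\begin{equation}\label{bern}
(H-\Hh)^2=\epsilon^2(\Delta S)^2\leq n\epsilon|DS||D_xH|.
\end{equation}
The growth assumptions now bound $|DS|$. Differentiating (\ref{cell}) twice gives $A\Delta S\geq c|D^2S|^2-C$, and we integrate against $\theta$.
\end{proof}

Until the end of section \ref{asym} we take $n=2$. Write $a^\perp=(-a_2,a_1)$, so that $\det(a,b)=a^\perp\cdot b$. If $Df$ and $Dg$ are periodic with means $a$ and $b$, integration by parts gives
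\begin{equation}\label{null}
\int\det(Df,Dg)=\det(a,b).
\end{equation}
For $E>\min\Hh$, the set $\Cg_E=\{\Hh=E\}$ is a smooth closed convex curve. Let $P(s)$ be its counterclockwise arclength parametrization, and $\xi=P'(s)$. Then
$$
-D\Hh=|D\Hh|\xi^\perp,\qquad P''=\kappa\xi^\perp,\qquad \kappa=\frac{D^2\Hh(\xi,\xi)}{|D\Hh|}>0 .
$$
Set $w=\partial_sS(x,P(s))$ and $z=\partial_s^2S(x,P(s))$. Their gradients are periodic with means $\xi$ and $\kappa\xi^\perp$, and
\begin{equation}\label{wz}
Aw=0,\qquad Az=D^2_{pp}H(Dw,Dw).
\end{equation}

\section{Integrability on energy levels}\label{integ}

In this section we show that tori of equal energy do not meet, and we construct angle variables on their union.

\begin{lem}\label{crit}
Let $g$ be a smooth solution of $\Delta g+\beta\cdot Dg=0$ in $\Rr^2$, with $\beta$ bounded. If $Dg$ is periodic and not identically zero, then it never vanishes.
\end{lem}
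\begin{proof}
Put $\zeta=x_1+ix_2$ and $f=g_{x_1}-ig_{x_2}$. Since $\bar\partial f=\frac12\Delta g$, we have $\bar\partial f=af$ for a bounded measurable periodic function $a$. Let $a_0$ be its mean. There is a periodic $h\in W^{1,4}$, hence continuous, with $\bar\partial h=a-a_0$. The function
$$
f\exp(-h-a_0\bar\zeta+\bar a_0\zeta)
$$
is holomorphic. It is bounded because $a_0\bar\zeta-\bar a_0\zeta$ is imaginary. It is therefore a nonzero constant.
\end{proof}

\begin{teo}\label{t1}
Let $n=2$, $\sigma>0$ and $E>\min\Hh$. The tori $\Gamma_P$, $P\in\Cg_E$, are pairwise disjoint and smoothly foliate a compact embedded hypersurface $\Sigma_E\subset\Tt^2\times\Rr^2$. There is a smooth map $X(x,P)$, with $X-x$ periodic, such that
$$
(x,DS(x,P))\longmapsto(X(x,P),P)
$$
is a diffeomorphism from $\Sigma_E$ onto $\Tt^2\times\Cg_E$ that carries the restriction of $dp\wedge dx$ to the restriction of $dP\wedge dX$.

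Consequently, for any Hamiltonian that is constant on $\Sigma_E$ and has no critical point there, the flow on $\Sigma_E$ is a reparametrization of
$$
\dot X=-D\Hh(P),\qquad \dot P=0 .
$$
Its orbits on $\Gamma_P$ project to the level curves of $w$.
\end{teo}
\begin{proof}
Let $P\neq P'$ lie in $\Cg_E$, and put $g=S(\cdot,P')-S(\cdot,P)$. Subtracting the two cell problems gives
$$
\epsilon\Delta g-\left(\int_0^1D_pH(DS(x,P)+tDg,x)dt\right)\cdot Dg=0 .
$$
The mean of $Dg$ is $P'-P$, so lemma \ref{crit} gives $\Gamma_P\cap\Gamma_{P'}=\emptyset$. By (\ref{wz}) and the same lemma, $\partial_sDS=Dw$ never vanishes. Hence $(x,s)\mapsto(x,DS)$ is an injective immersion of a compact manifold, and so an embedding.

To construct $X$, consider $J=\theta v-\epsilon D\theta$. This field is divergence free, with mean $|D\Hh|\xi^\perp$ by (\ref{dP}). So
$$
J=|D\Hh|(Dw)^\perp+(D\psi)^\perp
$$
for a unique periodic $\psi$ of mean zero. Then
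$$
0=\theta Aw=\epsilon\dv(\theta Dw)+J\cdot Dw=\dv Y,
$$
where $Y=\epsilon\theta Dw-\psi(Dw)^\perp$. Thus $Y^\perp=Dh$ for a unique function $h$ with $h(0)=0$, and
$$
\det(Dw,Dh)=Dw\cdot Y=\epsilon\theta|Dw|^2>0 .
$$
Write the mean of $Dh$ as $a_1\xi+a_2\xi^\perp$. By (\ref{null}), $a_2>0$. Define
$$
X=w\,\xi+\frac{h-a_1w}{a_2}\,\xi^\perp .
$$
This map is smooth in $(x,s)$, the difference $X-x$ is periodic, and $\det DX>0$. For each $s$ it is a covering of $\Tt^2$ homotopic to the identity, hence a diffeomorphism.

On $\Sigma_E$ we have $p\cdot dx=dS-w\,ds$, so $dp\wedge dx=ds\wedge dw$. On the other hand,
$$
dP\wedge dX=ds\wedge d(\xi\cdot X)=ds\wedge dw .
$$
Hamiltonian orbits on $\Sigma_E$ follow the kernel of this form. Along them $s$ and $w=\xi\cdot X$ are constant, which gives the last assertions.
\end{proof}

The hypersurface $\Sigma_E$ depends on $\sigma$, and in general it is not a level set of $H$.

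\section{Convexity and Finsler metrics}\label{conv}

In this section we study the fiber of $\Sigma_E$ over a point $x$. This is the simple closed curve $s\mapsto DS(x,P(s))$, with velocity $Dw$ and acceleration $Dz$. Its curvature has the sign of
$$
m=\frac{\det(Dw,Dz)}{|Dw|^2}.
$$
The key fact is that $m$ solves a Fokker--Planck equation, in which the drift is reflected in the level curves of $w$ and time is reversed.

\begin{pro}\label{fp}
Let $\nu=Dw/|Dw|$, $\tilde v=v-2(v\cdot\nu)\nu$ and $q=D^2_{pp}H(\nu,\nu)$. Then
$$
\epsilon\Delta m+\dv(m\tilde v)=Dq\cdot(Dw)^\perp .
$$
\end{pro}
\begin{proof}
Write $Dz=\rho Dw+m(Dw)^\perp$, with $\rho$ smooth and periodic. Since $Dz$ is curl free,
$$
D\rho\cdot(Dw)^\perp=Dm\cdot Dw+m\Delta w .
$$
As $\epsilon\Delta w=-v\cdot Dw$, this says that
$$
\epsilon D\rho\cdot\nu^\perp=(\epsilon Dm-mv)\cdot\nu .
$$
Next, by (\ref{wz}),
$$
q|Dw|^2=Az=\epsilon D\rho\cdot Dw+(\epsilon Dm+mv)\cdot(Dw)^\perp,
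$$
that is,
$$
q|Dw|-\epsilon D\rho\cdot\nu=(\epsilon Dm+mv)\cdot\nu^\perp .
$$
These two identities are the $\nu$ and $\nu^\perp$ components of
$$
(qDw-\epsilon D\rho)^\perp=\epsilon Dm+m\tilde v .
$$
Taking the divergence finishes the proof.
\end{proof}

\begin{teo}\label{t2}
Let $n=2$, $\sigma>0$, $E>\min\Hh$ and
\begin{equation}\label{quad}
H=\tfrac12|p|^2+b(x)\cdot p+V(x),
\end{equation}
with $b$ and $V$ smooth and periodic. Then each fiber of $\Sigma_E$ has positive curvature and bounds a convex body $K_x$. Let $\phi(x)$ be the average of $S(x,P(s))$ over $s$. Then
$$
F(x,y)=\max_{p\in K_x}(p-D\phi(x))\cdot y
$$
is a smooth, possibly non-reversible, Finsler metric on $\Tt^2$ without conjugate points. Its unit cotangent bundle is $\Sigma_E-D\phi$, and this bundle is foliated by the invariant tori $\Gamma_P-D\phi$, $P\in\Cg_E$.
\end{teo}
\begin{proof}
Here $q\equiv1$. By proposition \ref{fp}, $m$ is a constant multiple of a positive density. By (\ref{null}),
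$$
\int m|Dw|^2=\det(\xi,\kappa\xi^\perp)=\kappa>0 .
$$
Hence $m>0$. A simple closed curve of positive curvature bounds a strictly convex body, and the average $D\phi(x)$ of the boundary points is an interior point. So $F$ is a smooth, strongly convex Finsler metric with the stated unit cotangent bundle. The tori are invariant by theorem \ref{t1}.

Let $\gamma$ be a geodesic lifted to $\Rr^2$. Its unit momentum is $D(S-\phi)(\gamma)$ for one fixed $P\in\Cg_E$. The inequality $D(S-\phi)\cdot y\leq F(x,y)$ holds everywhere, with equality along $\gamma$. Thus every segment of $\gamma$ minimizes length, and there are no conjugate points.
\end{proof}

\section{Regularity estimates}\label{reg}

In this section and the next, we fix $\delta>0$ and $E_1$ and assume that
\begin{equation}\label{range}
0<\sigma\leq1,\qquad \min\Hh+\delta\leq E\leq E_1,\qquad P\in\Cg_E .
\end{equation}
Let $B\geq1$ bound $|DS|$ and $|v|$ for all classes of energy at most $E_1$. By lemma \ref{std}, $B$ can be chosen independently of $\sigma$. It also bounds $|P|$ and $|D\Hh|$.

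We first show that the diffusion makes steady progress in one direction. Let $P_0$ minimize $\Hh$, and set
$$
f=S(\cdot,P)-S(\cdot,P_0),\qquad \ell(x)=(P_0-P)\cdot x,\qquad \eta(x)=\xi\cdot x .
$$
The two cell problems and the convexity of $H$ give
\begin{equation}\label{lyap}
Af\leq\Hh(P_0)-E\leq-\delta,\qquad |Df|\leq2B,\qquad |f+\ell|\leq C .
\end{equation}
Integrating the first inequality against $\theta$ yields $|D\Hh|(P_0-P)\cdot\xi^\perp\geq\delta$. Therefore
\begin{equation}\label{trans}
|D\Hh|\geq\frac{\delta}{2B},\qquad (P_0-P)\cdot\xi^\perp\geq\frac{\delta}{B}.
\end{equation}
Thus $(\eta,\ell)$ are linear coordinates on $\Rr^2$, with bi-Lipschitz constant depending only on $B$ and $\delta$. Fix $C_0=C_0(B)\geq1$ such that, in these coordinates, every closed square of side $C_0$ meets every translate of $\Zz^2$.

\begin{teo}\label{t3}
Let $n=2$ and assume (\ref{range}). There is a constant $C$, depending only on $B$ and $\delta$, such that $|w(x)-\xi\cdot x|\leq C$ for all $x$, and
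$$
\|u(\cdot,P)-u(\cdot,P')\|_\infty\leq C|P-P'|\qquad\text{for all }P,P'\in\Cg_E .
$$
In particular, the projected orbits of theorem \ref{t1} stay in strips whose width is independent of $\sigma$.
\end{teo}
\begin{proof}
The function $\chi=w-\eta=\partial_su$ has mean zero, so we need only bound its oscillation. Add a constant to $w$ so that $\max\chi=-\min\chi=M$. We will show that, if $M$ is large, a path on which $w>0$ must cross a path on which $w<0$.

\emph{Step 1: a barrier.} Put $\gamma=\delta/(2B)$, so that $A(f\pm\gamma\eta)\leq-\delta/2$. Choose $\lambda>0$ with $\lambda(2B+\gamma)^2=\delta/2$. Since $Ae^{\lambda g}=\lambda e^{\lambda g}(Ag+\epsilon\lambda|Dg|^2)$, the function
$$
\Psi_y(x)=e^{\lambda(f(x)-f(y))}\cosh\big(\lambda\gamma\,\eta(x-y)\big)
$$
satisfies $A\Psi_y\leq0$ and $\Psi_y(y)=1$. If $|\ell(y)|\leq2C_0$ and $\ell(x)\leq0$, then $f(x)-f(y)\geq|\ell(x-y)|-C$, and so $\Psi_y(x)\geq ce^{c|x-y|}$. Hence there is $R=R(B,\delta)\geq C_0$ such that, for these $x$ and $y$,
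\begin{equation}\label{bar}
\Psi_y(x)\geq4(1+|x-y|)\qquad\text{if }|x-y|\geq R .
\end{equation}

\emph{Step 2: a positive path.} Suppose that $M\geq8R$. By periodicity there is a point $y$ with
$$
\chi(y)=M,\qquad -2C_0\leq\ell(y)\leq-C_0,\qquad -4R\leq\eta(y)\leq-2R .
$$
Then $w(y)\geq M/2$, and $w(x)\leq M(1+|x-y|)$ for all $x$. Let $\Omega=\{\ell>0\}\cup B_R(y)$, and let $U$ be the component of $\Omega\cap\{w>0\}$ that contains $y$. By (\ref{bar}), $w\leq\frac M4\Psi_y$ on $\partial U$.

We claim that $w$ is unbounded on $U$. Start (\ref{sde}) at $y$. The martingale $w(x(t))$ has quadratic variation at least $\sigma^2t\min|Dw|^2$, and $\min|Dw|>0$ by lemma \ref{crit}. If $w$ were bounded on $U$, the exit time $\tau$ from $U$ would be finite almost surely. Since $\Psi_y(x(t))$ is a positive supermartingale, we would get
$$
\frac M2\leq w(y)=\Ee\,w(x(\tau))\leq\frac M4\Ee\,\Psi_y(x(\tau))\leq\frac M4 ,
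$$
which is absurd.

So there is a path in $U$ from $y$ to a point where $\eta>M+5R$. This point lies outside $B_R(y)$, so $\ell>0$ there. The last point of the path on the line $\{\ell=0\}$ belongs to $B_R(y)$, so $-5R<\eta<0$ there. Discard the part of the path before this point. Then extend its other end to the line $\{\ell=0\}$, keeping $\eta$ constant. On the extension $w\geq\eta-M>0$.

We now have a path in $\{\ell\geq0,\ w>0\}$ with endpoints on $\{\ell=0\}$, whose $\eta$ coordinates satisfy
$$
-5R<a_+<0,\qquad b_+>5R .
$$

\emph{Step 3: the crossing.} The same argument for $-w$ and $-\eta$ gives a path in $\{\ell\geq0,\ w<0\}$ whose endpoints on $\{\ell=0\}$ satisfy $0<a_-<5R$ and $b_-<-5R$. Thus
$$
b_-<a_+<a_-<b_+ .
$$
Two paths in a half-plane with interlaced endpoints must meet. This is a contradiction, so $M<8R$.

Finally, by (\ref{trans}) the convex set $\{\Hh\leq E\}$ contains a disk of radius $\delta/B$, and it lies in a disk of radius $B$. The shorter arc between two points of $\Cg_E$ is therefore comparable to their distance. Integrating $|\partial_su|\leq C$ along this arc gives the Lipschitz estimate.
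\end{proof}

\section{Asymptotics}\label{asym}

In this section we estimate how fast the optimal diffusion spreads across its mean direction. Let $x(t)$ solve (\ref{sde}), with $x(0)$ distributed on $[0,1)^2$ according to $\theta dx$. Its projection to $\Tt^2$ is stationary and $w(x(t))$ is a martingale, so
\begin{equation}\label{dperp}
\Ee|w(x(t))-w(x(0))|^2=t\,d_\perp,\qquad d_\perp=\sigma^2\int|Dw|^2\theta .
\end{equation}
Hence $d_\perp=\lim_{t\to\infty}t^{-1}\Ee|\xi\cdot x(t)|^2$ is the transverse diffusivity.

\begin{teo}\label{t4}
Let $n=2$ and assume (\ref{range}), with $\sigma\leq\frac12$. There is a constant $C$, depending only on $H$, $\delta$ and $E_1$, such that
$$
d_\perp\leq\frac{C}{|\log\sigma|},\qquad \kappa\leq\frac{C}{\sigma^2|\log\sigma|},
$$
and, for all $t\geq0$,
$$
\Ee|\xi\cdot(x(t)-x(0))|^2\leq C\left(1+\frac{t}{|\log\sigma|}\right).
$$
\end{teo}
\begin{proof}
The second estimate follows from the first by (\ref{dP}) and (\ref{trans}). The third follows from the first by (\ref{dperp}) and theorem \ref{t3}. Taking $t=1$ in (\ref{dperp}) and using theorem \ref{t3} gives $d_\perp\leq C$, so we may assume that $\sigma$ is small.

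\emph{Step 1: good paths.} By (\ref{dx}) and It\^o's formula, the process $Z=(x,DS(x))$ satisfies
$$
dZ=G(Z)dt+dN,\qquad G=(-D_pH,D_xH),
$$
where $dN=\sigma(dW,D^2S\,dW)$ and $N(0)=0$. Let $\Lambda\geq1$ be a Lipschitz constant of $G$ on $\{|p|\leq B\}$, and put
$$
T=\frac{|\log\sigma|}{4\Lambda},\qquad N^f(t)=\sigma\int_0^tDf\cdot dW .
$$
Call a path \emph{good} if $|N|$ and $|N^f|$ are at most $\sqrt\sigma$ on $[0,T]$. By stationarity, lemma \ref{std} and Doob's inequality, a path is bad with probability at most $C\sigma T$.

For a good path and $0\leq t\leq t'\leq T$, (\ref{lyap}) and (\ref{sde}) give
\begin{equation}\label{ball}
\begin{aligned}
\ell(x(t'))-\ell(x(t))&\geq\delta(t'-t)-C,\\
|x(t')-x(t)|&\leq B(t'-t)+2 .
\end{aligned}
\end{equation}
In particular,
\begin{equation}\label{graph}
|x(t')-x(t)|\leq C\big(1+|\ell(x(t'))-\ell(x(t))|\big).
\end{equation}

\emph{Step 2: good paths that start far apart do not meet.} Let $x$ and $y$ be good paths, and let $k\in\Zz^2$ satisfy $|\ell(k)|\leq C_0$. Suppose that $x(t)=y(t')+k$ for some $t,t'\in[0,T]$. We claim that $|k|\leq C_1$, with $C_1$ independent of $\sigma$.

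By symmetry, assume $t\leq t'$. Both lifted paths lie on $\Gamma_P$, so their momenta also agree at the meeting point. Gronwall's inequality, applied backward from this point, gives
$$
|x(0)-y(t'-t)-k|\leq4\sqrt\sigma\,e^{\Lambda T}=4\sigma^{1/4}\leq1 .
$$
Hence $|\ell(y(t'-t))|\leq C$. By (\ref{graph}), $|y(t'-t)|\leq C$, and the claim follows.

\emph{Step 3: good paths travel together.} Let $r=\delta T/2$. Let $\tau_x$ be the minimum of $T$ and the first time at which $\ell(x(t))=r$. By (\ref{ball}), for small $\sigma$ a good path reaches the level $r+C_0$ before time $T$, and
$$
\tau_x\geq t_0:=\frac{\delta T}{8B^2}.
$$
We claim that any two good paths satisfy
\begin{equation}\label{tog}
|\eta(x(\tau_x))-\eta(y(\tau_y))|\leq C .
\end{equation}

Put $r_0=4B+C_0$, which is less than $r$ for small $\sigma$. If $|\ell(k)|\leq C_0$, both $x$ and $y+k$ start in $\{\ell<r_0\}$. Each contains an arc that crosses the strip $\{r_0\leq\ell\leq r\}$ and ends at the first visit to $\{\ell=r\}$. By (\ref{graph}), these arcs start within a distance $C_2$ of $0$ and of $k$, respectively, with $C_2$ independent of $k$ and $\sigma$.

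Choose $k\in\Zz^2$ with $|\ell(k)|\leq C_0$ and $C_1+2C_2<\eta(k)\leq C$. By step 2 the two arcs are disjoint, so they leave the strip in the order in which they entered it. Thus
$$
\eta(x(\tau_x))<\eta(y(\tau'))+\eta(k),
$$
where $\tau'$ is the first time at which $\ell(y)=r-\ell(k)$. By (\ref{graph}), $|y(\tau')-y(\tau_y)|\leq C$. This proves one half of (\ref{tog}). Exchanging $x$ and $y$ proves the other.

\emph{Step 4: the variance.} Now let $x$ and $y$ be independent copies of the process. By theorem \ref{t3}, $\sup_{t\leq T}|w(x(t))|$ has $L^4$ norm at most $CT$. The same theorem, (\ref{tog}) and the Cauchy--Schwarz inequality on the bad event give
\begin{align*}
2\operatorname{Var}w(x(\tau_x))&=\Ee|w(x(\tau_x))-w(y(\tau_y))|^2\\
&\leq C+CT^2(\sigma T)^{1/2}\leq C .
\end{align*}
Martingale increments are orthogonal, so
$$
\Ee|w(x(\tau_x\wedge t_0))-w(x(0))|^2\leq\operatorname{Var}w(x(\tau_x))\leq C .
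$$
On good paths $\tau_x\wedge t_0=t_0$. Replacing $\tau_x\wedge t_0$ by $t_0$ therefore adds at most $CT^2(\sigma T)^{1/2}$ to the left side. By (\ref{dperp}), $t_0d_\perp\leq C$.
\end{proof}

\section{Examples}\label{ex}

In this section we show that the restrictions in theorems \ref{t1}--\ref{t4} are needed and that the logarithm is optimal. We begin with the foliation.

\begin{pro}\label{meet}
Fix $\sigma>0$. Each of the following occurs for some Hamiltonian of the form (\ref{quad}):
\begin{enumerate}
\item[(a)] $n=2$, and two tori of different energies meet;
\item[(b)] $n\geq3$, and two distinct tori of the same energy meet;
\item[(c)] $n=2$, and $\det(I+D^2_{xP}u)$ vanishes somewhere.
\end{enumerate}
\end{pro}
\begin{proof}
Let $y=2\pi x$, $q(t)=\frac12(1+t)(5-3t)$ and $r(t)=1-\frac14(1-t)^2$. For $n=3$ define
$$
g=y_1-q(\cos y_2)r(\cos y_3)\sin y_1-5\cos y_2+5\cos y_3 .
$$
For $n=2$ use the restriction to $y_3=0$. On $[-1,1]$ we have $|q'r|\leq4$ and $|qr'|\leq\frac83$. So at a critical point $\sin y_2=\sin y_3=0$. Since $q(-1)=r(-1)=0$, the critical points modulo periods are $y=(\pm\pi/3,0,0)$. The Hessian in $y$ at these points is
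$$
\operatorname{diag}(\pm\sqrt3,\ 5\mp\sqrt3,\ -5),
$$
without the last entry if $n=2$. Thus they are nondegenerate, and at both of them $\Delta g=c_n$, where $c_2=20\pi^2$ and $c_3=0$.

Near each critical point the components of $Dg$ are local coordinates. Taylor's formula and a partition of unity therefore give a smooth periodic field $\beta$ with
$$
\beta\cdot Dg=\epsilon(\Delta g-c_n).
$$
Take $H=\frac12|p|^2+(\beta-\frac12Dg)\cdot p$. Then $S=0$ for $P=0$, with energy $0$. For $P=2\pi e_1$ we have $S=g$ up to a constant, with energy $-\epsilon c_n$. The two tori meet over the critical points of $g$. This proves (a), and (b) for $n=3$. For $n>3$, let $\beta$ and $g$ be independent of the remaining variables.

For (c), take $H=\frac12|p|^2+\beta\cdot p$ and $P=0$. Then $v=-\beta$, and $Ag$ is constant. The periodic function $g-2\pi\partial_{P_1}S$ has constant image under $A$, so it is constant. Hence $D\partial_{P_1}S$ vanishes at the critical points of $g$.
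\end{proof}

In section 8 of the arXiv version of \cite{G}, $\det(I+D^2_{xP}u)$ is stated to solve $\epsilon\Delta m+\dv(mv)=0$. This is true for $n=1$. The determinant has mean one, so any such solution would be positive, and (c) shows that the statement can fail for $n=2$. Proposition \ref{fp} is a substitute in that dimension.

\begin{pro}
For $n=2$ and each $\sigma>0$, there is a smooth periodic $a>0$ such that, for $H=\frac12a(x)|p|^2+p_1$, some fiber of $\Sigma_0$ is not convex.
\end{pro}
\begin{proof}
Let $a$ have mean one. At $P=0$ we have $S=0$, $\Hh=0$, $v=-e_1$, $D\Hh=e_1$ and $w=x_2$. By (\ref{wz}), $z=-x_1+\varphi$, where $\varphi$ is periodic and
$$
\epsilon\Delta\varphi-\varphi_{x_1}=a-1 .
$$
So $m=1-\varphi_{x_1}$. Suppose that $m\geq0$ for every $a$. Letting $a$ tend to a Dirac mass, we find that the periodic Green function of $\epsilon\Delta-\partial_{x_1}$ has $x_1$ derivative at most $1$. Its oscillation on horizontal lines is then bounded, which contradicts its logarithmic singularity. Hence $m$ is somewhere negative for some $a$. Since $m$ has mean one, it changes sign. The average of $\det(Dw,Dz)=m$ being positive, and the signed areas enclosed by the fibers having positive average by (\ref{null}), all fibers are oriented counterclockwise. A fiber with a point where $m<0$ is therefore not convex.
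\end{proof}

Next we show that the estimates fail by an exponential factor, both across energy levels for $n=2$ and along them for $n=3$.

\begin{pro}
Let $n\in\{2,3\}$ and
$$
H=\tfrac12|p|^2+2p_n+p_2\cos2\pi x_1-2\sin^22\pi x_1 .
$$
Then $D\Hh(0)=2e_n$ and $\min\Hh+\frac12\leq\Hh(0)\leq0$. At $P=0$ and for small $\sigma$, both $\|\partial_{P_2}u\|_\infty$ and $\sigma^2\int|D\partial_{P_2}S|^2\theta$ are at least $e^{c/\sigma^2}$.
\end{pro}
\begin{proof}
By uniqueness, $u$ depends only on $x_1$. At $P=0$ it is even and has period $\frac12$, and $\theta$ is proportional to $e^{-u/\epsilon}$. So $D\Hh(0)=2e_n$ by (\ref{dP}). Using $u(\cdot,0)$ as a subsolution for $P=-e_n$ gives $\Hh(-e_n)\leq\Hh(0)-\frac12$.

As $\sigma\to0$, $u-u(0)$ converges uniformly to $(1-|\cos2\pi x_1|)/\pi$. Indeed, this is the only viscosity solution of $\frac12(u')^2=2\sin^22\pi x_1$ with period $\frac12$ that vanishes at $0$. Hence $\theta\leq e^{-c/\sigma^2}$ on $[\frac18,\frac14]$, while $\int_0^{1/4}\theta=\frac14$.

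The even function $\chi=\partial_{P_2}u$ solves $\epsilon(\theta\chi')'=\theta\cos2\pi x_1$. Integrating from $0$ gives $\epsilon\theta\chi'\geq c$ on $[\frac18,\frac14]$. Both lower bounds follow.
\end{proof}

Finally, the pendulum attains the rate in theorem \ref{t4}.

\begin{pro}
Let $n=2$ and $H=\frac12|p|^2-2\sin^2\pi x_1$. For every small $\sigma$ there is $P\in\Cg_1$ at which
$$
d_\perp\geq\frac{c}{|\log\sigma|},\qquad \kappa\geq\frac{c}{\sigma^2|\log\sigma|}.
$$
\end{pro}
\begin{proof}
Here $\Hh(P)=h(P_1)+\frac12P_2^2$, with $h$ even and convex. Put $\hbar=\sigma^2$, and let $0<\lambda_0<\lambda_1\leq\cdots$ be the periodic eigenvalues of
$$
-\frac{\hbar^2}{2}\frac{d^2}{dx^2}+2\sin^2\pi x .
$$
The harmonic approximation \cite{Si} gives $\lambda_j/\hbar\to(2j+1)\pi$ for each fixed $j$. Dropping the potential gives $\lambda_j\geq c\hbar^2j^2$. Neumann bracketing on the interval $\{2\sin^2\pi x\leq\lambda\}$ shows that at most $1+C\lambda/\hbar$ eigenvalues lie below $\lambda$, so $\lambda_j\geq c\hbar j$. Consequently
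$$
\sum_{j\geq1}\frac1{\lambda_j-\lambda_0}\leq\frac{C|\log\hbar|}{\hbar}=:\frac1{g_0}.
$$

If $S$ solves the one-dimensional cell problem, then $e^{-S/\hbar}$ is a Floquet solution for this operator, with eigenvalue $-h(P_1)$ and multiplier $e^{-P_1/\hbar}$. In particular $h(0)=-\lambda_0$. Hill's discriminant minus $2$ is an entire function of order $\frac12$ whose zeros, counted with multiplicity, are the $\lambda_j$ \cite{MW}. By Hadamard's theorem,
$$
2\cosh(P_1/\hbar)-2=c_\hbar\prod_{j\geq0}\big(1+h(P_1)/\lambda_j\big).
$$
Set $g=h+\lambda_0$. For $P_1>0$, logarithmic differentiation gives
$$
\frac1\hbar\leq\frac1\hbar\coth\frac{P_1}{2\hbar}=h'\sum_{j\geq0}\frac1{g+\lambda_j-\lambda_0}\leq h'\left(\frac1g+\frac1{g_0}\right).
$$
Choose $a>0$ with $g(a)=g_0$. Then $h'(a)\geq g_0/(2\hbar)$, whereas
$$
h'(a)^2=2\int_0^ah''h'\leq2g_0\max_{[0,a]}h'' .
$$
So some $P_1\in[0,a]$ has $h''(P_1)\geq c/(\hbar|\log\hbar|)$. For small $\sigma$ we have $h(P_1)\leq\frac12$, and there is $P_2\geq1$ with $\Hh(P)=1$. At this point $|\xi_1|=P_2/|D\Hh|\geq1/B$. By (\ref{dP}),
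$$
d_\perp=\sigma^2D^2\Hh(\xi,\xi)\geq\sigma^2h''(P_1)\xi_1^2\geq\frac{c}{|\log\sigma|}.
$$
Since $\kappa=d_\perp/(\sigma^2|D\Hh|)$, the second bound follows.
\end{proof}

\section{Convergence as $\sigma\to0$}\label{zero}

The constant in theorem \ref{t3} involves no second derivatives of $H$. We can therefore remove the noise and the smoothness together.

\begin{teo}\label{t5}
Let $H_0(p,x)$ be continuous on $\Rr^2\times\Tt^2$, and convex and coercive in $p$. Let $\Hh_0$ be its first-order effective Hamiltonian, and let $E>\min\Hh_0$. There is a Lipschitz function $u$ on $\Tt^2\times\{\Hh_0=E\}$ such that each $u(\cdot,P)$ is a viscosity solution of
$$
H_0(P+Du,x)=E .
$$
\end{teo}
\begin{proof}
Choose $R$ so that $H_0\geq E+2$ for $|p|\geq R$. Let $L\geq1$ be a Lipschitz constant in $p$ for $H_0$ on $\{|p|\leq R+1\}$. Replace $H_0$ by
$$
\min_{|q|\leq R+1}\big(H_0(q,x)+L|p-q|\big).
$$
This function is convex and coercive. It agrees with $H_0$ for $|p|\leq R+1$ and is at least $E+2$ elsewhere. So the cell problems of energy at most $E+1$ are unchanged. The new $H_0$ is $L$-Lipschitz in $p$, and its oscillation in $x$ is bounded uniformly in $p$.

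Mollify it at scale $1/j$ and add $|p|^2/j$. The resulting $H_j$ satisfies the assumptions of section \ref{tori}, and $H_j\to H_0$ locally uniformly. For large $j$ we have $H_j>E+1$ when $|p|\geq R+1$.

Choose $\sigma_j\to0$ fast enough that two things hold. First, the effective Hamiltonians $\Hh_j$ of $(H_j,\sigma_j)$ converge locally uniformly to $\Hh_0$. This is possible by the vanishing viscosity limit for each fixed $j$ and the stability of the cell problem. Second, $|DS|\leq R+1$ for all classes with $\Hh_j\leq E$. This is possible by lemma \ref{std} and (\ref{bern}).

For large $j$, theorem \ref{t3} then applies with $B$ and $\delta$ independent of $j$. So the solutions $u_j$ are uniformly bounded and uniformly Lipschitz on $\Tt^2\times\{\Hh_j=E\}$. Extend them to $\Tt^2\times\Rr^2$ with the same Lipschitz constant, and pass to a locally uniform limit $u$ along a subsequence. By convexity, each $P$ with $\Hh_0(P)=E$ is a limit of points $P_j$ with $\Hh_j(P_j)=E$. Then $u_j(\cdot,P_j)\to u(\cdot,P)$ uniformly, and the limit is a viscosity solution by stability.
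\end{proof}

\end{document}
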